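# Block Sparsification for Optimal Transport: Almost-Linear Time in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sparsification accelerates the Sinkhorn algorithm by keeping a few kernel entries, selected through an upper bound on the unknown transport plan. Its accuracy is limited by sampling noise and by the regularization. We propose a deterministic method, Block-Sink, that keeps blocks of entries and refreshes the upper bound $O(\log n)$ times. In every fixed dimension, it solves balanced and unbalanced optimal transport on $n$ points to any inverse-polynomial accuracy in time $n^{1+o(1)}$, with or without entropic regularization. This holds for histograms on a grid and for samples from bounded densities, with any analytic cost whose mixed Hessian is invertible, or with the cost $\|x-y\|^p$, $p>1$. No smoothness of the masses or of the transport map is needed. For the quadratic cost, only one support has to be a sample, and the other may be arbitrary. Consequences include exact 2-Wasserstein plans between histograms, high-accuracy earth mover's distances between samples, and high-accuracy Wasserstein–Fisher–Rao distances between overlapping images.

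## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. In statistics and imaging, the distributions are usually $n$ sample points or a histogram with $n$ cells. The input then has size $O(n)$, while the linear program has $n^2$ variables.

General minimum-cost flow algorithms solve this program in time $n^{2+o(1)}$ (Chen et al., 2022), and geometry has given several improvements. For separable costs on a $d$-dimensional grid, the reduction of Auricchio et al. (2018) leads to time $n^{1+1/d+o(1)}$. Planar assignment with bounded integer coordinates takes about $n^{3/2}$ time (Sharathkumar, 2013), and Gattani et al. (2023) give a subquadratic algorithm for two samples from a common planar distribution. Near-linear approximation schemes exist, but their cost grows polynomially with the inverse accuracy (Khesin et al., 2019). Multiscale solvers are often fast in practice (Oberman and Ruan, 2015; Schmitzer, 2016, 2019), although we know of no comparable complexity bound for them.

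Another approach adds an entropic penalty of strength $\varepsilon$ and runs the Sinkhorn algorithm (Cuturi, 2013). It extends to unbalanced optimal transport (UOT) (Chizat et al., 2018). The bounds for low-rank acceleration (Altschuler et al., 2019) and for box-constrained Newton methods (Cohen et al., 2017) grow polynomially in $1/\varepsilon$. Recent algorithms evaluate a single kernel product in subquadratic time even for very small $\varepsilon$ (Gupta et al., 2025; Huang and Chen, 2026), but they do not bound the number of products needed.

Our starting point is the Spar-Sink method of Li et al. (2023). They bound the unknown plan in terms of its marginals and sample $\widetilde O(n)$ kernel entries accordingly. Their aim is a near-linear method for OT and UOT that handles kernels of high rank, such as the Wasserstein–Fisher–Rao (WFR) kernel of an image. Their analysis assumes a bounded condition number and a spectral norm of order at least $n^\alpha$ with $\alpha>1/2$. These assumptions are incompatible for large $n$, since a matrix with entries in $[0,1]$ has a singular value at most $\sqrt n$. To our knowledge, no almost-linear high-accuracy algorithm valid in every fixed dimension has been published, even for the quadratic cost on a grid.

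In this paper, we give such an algorithm, called Block-Sink. It takes time $n^{1+o(1)}$ for both OT and UOT in the following settings.

| Cost | Supports | Regularization |
|---|---|---|
| Analytic with invertible mixed Hessian, or $\lVert x-y\rVert^p$ with $0<p\ne1$ | Grids or samples from bounded densities | $\varepsilon\ge0$ |
| $\lVert x-y\rVert^2$ | One such sample, the other support arbitrary | $\varepsilon\ge0$ |
| $\lVert x-y\rVert$ | Two such samples | $\varepsilon=0$ |
| WFR, for overlapping measures | Grids or such samples | $\varepsilon=0$ |

Two facts drive the method. First, for *any* feasible dual potentials, the entries that can carry appreciable mass lie in nearly additive blocks with $n^{1+o(1)}$ rows and columns in total. Second, replacing each block by a single auxiliary vertex gives a sparse problem whose solution removes a sixth of the remaining error, whatever the regularization.

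Several ingredients are borrowed. The counting arguments adapt Minty's trick as used by McCann et al. (2012) and Carlier et al. (2023), the cap covering method (Bárány and Larman, 1988), and the shortening principle (Villani, 2009, Chap. 8). The low-rank expansion inside a block is that of butterfly algorithms (Candès et al., 2009). Cabello et al. (2024) combine biclique covers with fast flow algorithms. Lemma 9 is a reverse hypercontractive inequality of the kind proved by Mossel et al. (2013), and Lemma 10 follows the piecewise-linear approach of Hochbaum and Shanthikumar (1990).

Section 2 fixes the problems, Section 3 develops the algorithm, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background

The dimension $d$, the cost function $c\ge0$ and an exponent $q\ge1$ are fixed, and implicit constants may depend on them. A number is *moderate* if it lies in $[n^{-q},n^q]$. Real arithmetic, exponentials, logarithms and evaluations of $c$ have unit cost. We round only numbers of size $n^{O(1)}$. For nonnegative arrays, $\mathrm{KL}(P\|Q)=\sum(P\log(P/Q)-P+Q)$.

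We use one algorithmic result as a black box. A minimum-cost flow on $m$ arcs, with integer costs, capacities and demands of size $m^{O(1)}$, can be computed exactly in time $m^{1+o(1)}$. This is due to Chen et al. (2022), and a deterministic algorithm is given by van den Brand et al. (2023).

### 2.1 Optimal Transport Problem and Entropic Regularization

Consider points $x_i,y_j\in\mathbb R^d$, at most $n$ of each, with masses $a_i,b_j$. Points of zero mass are deleted, and the remaining masses are assumed moderate. Let $C_{ij}=c(x_i,y_j)$. When the total masses agree, the OT value is

$$V=\min\Big\{\langle C,T\rangle+\varepsilon\sum_{i,j}T_{ij}(\log T_{ij}-1):\ T\ge0,\ T\mathbf 1=a,\ T^\top\mathbf 1=b\Big\}.\tag{1}$$

Here $\varepsilon$ is zero or moderate. We write $T^*$ for an optimal plan.

### 2.2 Unbalanced Optimal Transport Problem

The UOT problem drops the marginal constraints in (1) and adds the penalty $\lambda\mathrm{KL}(T\mathbf 1\|a)+\lambda\mathrm{KL}(T^\top\mathbf 1\|b)$, with $\lambda$ moderate. We denote the balanced problem by $\lambda=\infty$. The WFR distance is $V^{1/2}$ for $\varepsilon=0$ and $c(x,y)=\ell(\|x-y\|)$, where $\ell(s)=-2\log\cos(s/2\eta)$ for $s<\pi\eta$ and $\ell(s)=\infty$ otherwise.

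For potentials $f,g$, define the *slack* $S_{ij}=C_{ij}-f_i-g_j$. By convex duality, $V=-\min F$, where

$$F(f,g)=\sum_i a_i\varphi(f_i)+\sum_j b_j\varphi(g_j)+\varepsilon\sum_{i,j}e^{-S_{ij}/\varepsilon}.\tag{2}$$

Here $\varphi(s)=-s$ if $\lambda=\infty$, and $\varphi(s)=\lambda(e^{-s/\lambda}-1)$ otherwise. For $\varepsilon=0$, the last sum is replaced by the constraint $S\ge0$. For $\varepsilon>0$, the optimal slack $S^*$ satisfies $T^*_{ij}=e^{-S^*_{ij}/\varepsilon}$.

## 3 Main Algorithm

The current slack serves as our measure of importance. We restrict each update so that no slack can fall by more than half. This gives an upper bound on the next plan, and entries with a negligible bound can be left out of the update.

### 3.1 Flat Blocks and Covers

There can be $n^2$ entries with small slack, so we group them. Put

$$\Delta(i,i';j,j')=C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}.$$

This quantity is unchanged if $C$ is replaced by any slack matrix. A block $I\times J$ is *$t$-flat* if $|\Delta|\le t$ for all $i,i'\in I$ and $j,j'\in J$. In such a block, fix $(i_0,j_0)$ and set $\sigma_i=S_{ij_0}$ and $\sigma'_j=S_{i_0j}-S_{i_0j_0}+t$. Then

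$$S_{ij}\le\sigma_i+\sigma'_j\le S_{ij}+2t\qquad(i\in I,\ j\in J).\tag{3}$$

A *$(t,L)$-cover* of $S$ is a family of $t$-flat blocks whose union contains every pair with $S_{ij}\le Lt$. Its *size* is $\sum(|I|+|J|)$. It is *disjoint* if no pair lies in two blocks.

### 3.2 Block Sparsification for Unregularized Problems

Fix a tolerance $\gamma=n^{-O(1)}$ and a shift $\tau=O(\varepsilon\log n)$, which is zero when $\varepsilon=0$. The algorithm maintains $R:=S+\tau\ge0$. Note that $R$ is itself a slack matrix.

For $t=\gamma,2\gamma,4\gamma,\ldots$, up to a polynomial bound on $R$, take a $(t,4)$-cover of $R$. Give each block $B=I\times J$ a variable $z_B$, and define $\sigma,\sigma'$ from $R$ as in (3). We require the increments $u,v$ of the potentials to satisfy

$$u_i-z_B\le\sigma_i/4\quad(i\in I),\qquad v_j+z_B\le\sigma'_j/4\quad(j\in J),\tag{4}$$

with the right-hand sides rounded up to multiples of $\gamma$. These sparse constraints replace the $n^2$ dual constraints.

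### 3.3 Block Sparsification for Entropic Problems

For $\varepsilon>0$, also take a disjoint $(\varepsilon,4\tau/\varepsilon)$-cover $\mathcal B$ of $R$. For $B\in\mathcal B$, let $m_i^B$ and $\bar m_j^B$ be the row and column sums of $e^{-S/\varepsilon}$ within $B$, overestimated by a factor of at most $1+\gamma$. We replace $F(f+u,g+v)$ by

$$\begin{aligned}G(u,v)={}&\sum_i a_i\varphi(f_i+u_i)+\sum_j b_j\varphi(g_j+v_j)\\&+\varepsilon\sum_{B\in\mathcal B}\Big(\sum_{i\in I}m_i^Be^{2u_i/\varepsilon}\Big)^{1/2}\Big(\sum_{j\in J}\bar m_j^Be^{2v_j/\varepsilon}\Big)^{1/2}.\end{aligned}\tag{5}$$

The second line is absent when $\varepsilon=0$. Each product of square roots equals

$$\min_{w_B}\ \frac12\sum_{i\in I}m_i^Be^{2(u_i-w_B)/\varepsilon}+\frac12\sum_{j\in J}\bar m_j^Be^{2(v_j+w_B)/\varepsilon}.\tag{6}$$

Thus every term and constraint involves a difference of two of the quantities $u_i,-v_j,z_B,w_B,0$. Such problems reduce to minimum-cost flow. The parameters $U=n^{O(1)}$ and $N=O(\log n)$ below are chosen in Appendix A.2.

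**Algorithm 1: Block-Sink for OT and UOT**

1. Initialize $f=g=0$.
2. For $k=0,\ldots,N-1$:
   - Compute the covers of $R=S+\tau$, and form (4) and (5).
   - Minimize $G$ to within $\gamma$, subject to (4) and $\|f+u\|_\infty,\|g+v\|_\infty\le U+k$. Round the bounds on $u,v$ outward to multiples of $\gamma$.
   - Set $f\leftarrow f+u-3\gamma\mathbf 1$ and $g\leftarrow g+v$.
3. Output $f,g$.

## 4 Theoretical Results

Let $1\le\kappa\le n$. A support in $[0,1]^d$ is *$\kappa$-spread* if every axis-parallel cube of side $n^{-1/d}$ contains at most $\kappa$ of its points. It is *$\kappa$-scattered* if every convex set $E$ contains at most $\kappa(1+n\operatorname{vol}E)$ of its points.

**Theorem 1.** *Suppose one of the following conditions holds.*

*(i) Both supports are $\kappa$-spread. Either $c(x,y)=\|x-y\|^p$ with $0<p\ne1$, or $c$ is $C^2$ near $[0,1]^{2d}$ with $\nabla^2_{xy}c$ invertible everywhere. In the latter case, $c$ is real analytic there if $\varepsilon>0$.*

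*(ii) The cost is $\|x-y\|^2$, the $x_i$ are $\kappa$-scattered, and the $y_j$ are arbitrary points of norm at most $n^q$.*

*(iii) The cost is $\|x-y\|$, both supports are $\kappa$-scattered, and $\varepsilon=0$.*

*Let $f,g$ have entries of size $n^{O(1)}$ and slack $S\ge0$. For $t\ge n^{-O(1)}$ and $L\ge1$, a $(t,L)$-cover of $S$ can be computed in time $\kappa^2L^dn^{1+o(1)}$, which also bounds its size. Under (i) and (ii), the cover is disjoint.*

These conditions concern the locations of the points and say nothing about their masses. Any subset of a regular grid with $n$ cells is $O(1)$-spread, and Corollary 4 treats random samples.

Some condition on the supports is needed for Theorem 1. Take $n$ integer points $(s_i,s'_i)$ and $n$ lines with integer coefficients $(\alpha_j,\beta_j)$ having $\Omega(n^{4/3})$ incidences, as in the standard grid example. Then $S_{ij}=(s'_i-\alpha_js_i-\beta_j)^2$ has four mixed terms, so it is a slack matrix for the quadratic cost in $\mathbb R^4$. If $t<1$, the zeros in a $t$-flat block lie in one row or one column, because two lines share at most one point. Hence every cover has size $\Omega(n^{4/3})$.

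Our main result turns Theorem 1 into a running time.

**Theorem 2.** *Assume (i), (ii) or (iii), and let $\delta\le1$ be moderate. For both OT and UOT, Algorithm 1 returns $f,g$ with*

$$F(f,g)\le\min F+\delta$$

*in deterministic time $\kappa^2n^{1+o(1)}$. The value $V$ is obtained to within $\delta$ in the same time.*

The next theorem recovers the plan. Its first part makes importance sampling from the plan itself possible, where Li et al. (2023) had to sample from an upper bound.

**Theorem 3.** *Under the assumptions of Theorem 2, the following take time $\kappa^2n^{1+o(1)}$.*

*(a) If $\varepsilon>0$, one can compute potentials for which $T=e^{-S/\varepsilon}$ satisfies $\mathrm{KL}(T^*\|T)\le\delta$. After discarding entries of total mass at most $\delta$, one can then draw pairs with probabilities proportional to $T_{ij}$ in expected time $O(\log n)$ each.*

*(b) Let $\varepsilon=0$ and $\lambda=\infty$, and let the masses be multiples of $1/D$ for an integer $D\le n^q$. One can compute an explicit feasible plan of cost at most $V+\delta$. If the $C_{ij}$ are also multiples of $1/D$, one can compute an exactly optimal plan.*

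In particular, the quadratic OT problem between two histograms with polynomially bounded integer counts is solved exactly in time $n^{1+o(1)}$ in every fixed dimension.

**Corollary 4.** *Let $x_1,\ldots,x_n$ be independent, with densities at most $\phi\le n$ on $[0,1]^d$. With probability at least $1-1/n$, they are $O(\phi+\log n)$-scattered, and hence $O(\phi+\log n)$-spread. If $y_1,\ldots,y_n$ are any fixed points with norms at most $n^q$ and mutual distances at least $n^{-q}$, then with probability at least $1-2/n$ the optimal quadratic matching is found exactly in time $\phi^2n^{1+o(1)}$.*

Gaussian samples qualify after rescaling by $O(\sqrt{\log n})$. Thus Gaussian noise can be matched to data of any shape, including data on a lower-dimensional set.

**Corollary 5.** *Fix $\eta,\lambda,\omega>0$. Let both supports be $\kappa$-spread, with total masses at most one. Suppose every point of either support has at least $\omega$ of the other measure's mass within distance $\eta$. Then the WFR distance can be computed to any moderate accuracy in time $\kappa^2n^{1+o(1)}$.*

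## 5 Concluding Remarks

Sparsifying blocks, and repeating the selection logarithmically often, gives almost-linear time for OT and UOT in every fixed dimension. The result is theoretical, and we report no experiments. The flow algorithms it uses are not currently practical, and the constants grow at least exponentially with $d$.

Our proofs do not cover the Euclidean cost on grids or with $\varepsilon>0$, nor the WFR distance without overlap. They also do not cover barycenters, whose constraints do not reduce to differences of two variables.

## Appendix A. Technical Details

### A.1 Proof of Theorem 1

We first prove two lemmas.

**Lemma 6.** *Let $c$ be $C^2$ near $[0,1]^{2d}$ with invertible mixed Hessian. Let $h\le1$ be a power of two, and suppose each dyadic cube of side $h$ contains at most $\kappa$ points of each support. If $S\ge0$, then for all $t>0$ and $L\ge1$ a disjoint $(t,L)$-cover can be computed in time $O(\kappa^2L^dh^{-d}\log(2/h))$.*

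*Proof.* Integrating twice gives

$$\Delta(i,i';j,j')=(x_i-x_{i'})^\top\bar M(y_j-y_{j'}),\tag{7}$$

where $\bar M$ is the average of $\nabla^2_{xy}c$ over $[x_i,x_{i'}]\times[y_j,y_{j'}]$. So there is a constant $K$ such that any two cubes of side $r$ define a $Kr^2$-flat block. If $t\ge K$, one block suffices. Otherwise let $r_*$ be the largest power of two with $Kr_*^2\le t$.

*Pruning.* Process the sides $r=1,\frac12,\ldots,\max(r_*,h)$. The candidates at each level are the nonempty children of the pairs of cubes kept at the previous level. For each candidate, form $\sigma,\sigma'$ as in (3) with flatness $Kr^2$. Keep it if

$$\min_i\sigma_i+\min_j\sigma'_j\le Lt+2Kr^2.$$

No pair with $S_{ij}\le Lt$ is lost. Since $t<4Kr^2$, each kept block contains a pair with slack at most $\beta:=6KLr^2$. Output the last level, splitting its blocks into single entries if $r_*<h$.

*Counting.* Cover $[0,1]^{2d}$ by $O(1)$ products of cubes, on each of which $\|(\nabla^2_{xy}c-M)M^{-1}\|\le1/2$ for a fixed invertible matrix $M$. Take two pairs with slack at most $\beta$ in one such product. Put $u=x_i-x_{i'}$ and $w=M(y_j-y_{j'})$. From $S\ge0$ and (7),

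$$u^\top w-\tfrac12\|u\|\|w\|\le\Delta\le2\beta,\qquad\text{so}\qquad \|u-w\|^2\ge\tfrac12(\|u\|^2+\|w\|^2)-4\beta.$$

Partition the bounded range of $x-My$ into $O(r^{-d})$ cubes of side $r$. Pairs of slack at most $\beta$ that map to the same cube are within $O(\sqrt L\,r)$ of each other. They therefore meet $O(L^d)$ pairs of dyadic cubes.

So each level keeps $O(L^dr^{-d})$ blocks, each with at most $2\kappa(r/h)^d$ rows and columns. A level costs $O(\kappa L^dh^{-d})$, and the final splitting costs $O(\kappa^2L^dh^{-d})$. ∎

**Lemma 7.** *The conclusion of Theorem 1 holds under (ii).*

*Proof.* Let $s_j(i)=S_{ij}-\min_{i'}S_{i'j}$, so that $0\le s_j(i)\le S_{ij}$. Each difference $s_j(i)-s_k(i)$ is an affine function of $x_i$. Put $K_1=8(d+1)$ and $K=(K_1+1)^2$. A *stage at level $\theta$* is a family of blocks whose nonempty sets $J$ partition the columns and satisfy

$$\{i:s_j(i)\le\theta\}\subseteq I\subseteq\{i:s_j(i)\le K\theta\}\qquad(j\in J).\tag{8}$$

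Its blocks are $2K\theta$-flat.

*Splitting.* For $\theta'\le\theta$, we can split $J$ into $O((\theta/\theta')^d)$ classes $J'$ such that each $I\times J'$ is $\theta'$-flat. Fix $(i_0,j_0)$ in the block. Choose $i_1,i_2,\ldots\in I$ successively, each farthest from the affine hull of the preceding points, until they span. In the resulting unnormalized Gram–Schmidt basis, all coordinates of $x_i-x_{i_0}$ lie in $[-1,1]$. Back substitution gives

$$x_i-x_{i_0}=\sum_k\xi_k(i)(x_{i_k}-x_{i_0}),\qquad|\xi_k(i)|\le2^d.$$

With $\zeta_k(j)=\Delta(i_k,i_0;j,j_0)\in[-2K\theta,2K\theta]$, bilinearity yields

$$\Delta(i,i';j,j')=\sum_k(\xi_k(i)-\xi_k(i'))(\zeta_k(j)-\zeta_k(j')).\tag{9}$$

It suffices to group the vectors $\zeta(j)$ into cubes of side $\theta'/(d2^{d+1})$.

*Refining.* Let $\rho=2^{\sqrt{\log n}}$, and consider a block of a stage at level $\rho\theta$. Split it into $O(\rho^d)$ classes that are $\theta$-flat, and choose a representative of each. Both $s_j$ and $s_{j'}$ vanish somewhere on $I$, so $|s_j-s_{j'}|\le\theta$ on $I$ when $j,j'$ are in the same class.

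For a representative $j$, compute $s_j$ by scanning $I$, and write $I_j(\beta)=\{i\in I:s_j(i)\le\beta\theta\}$. Process the representatives in any order. Attach $j$ to an existing center $k$ if

$$I_j(2)\subseteq I_k(K_1)\subseteq I_j(K-1).\tag{10}$$

If there is none, make $j$ a center, attached to itself. Each center $k$ yields a block with rows $I_k(K_1)$, whose columns are the attached classes. These blocks satisfy (8) at level $\theta$. The work is $O(\rho^{2d}|I|+|J|\log n)$.

*Volume.* Let $\Omega$ be the convex hull of $\{x_i:i\in I\}$. We claim that the hulls of the new row sets have total volume at most $K_1^d\operatorname{vol}\Omega$. We may assume $\operatorname{vol}\Omega>0$.

Let $\bar s_j\ge0$ be the convex envelope on $\Omega$ of the values $s_j(i)$, $i\in I$. Put $D_j=\{\bar s_j\le2\theta\}$, and let $D'_j$ be $D_j$ shrunk by one half about its centroid. By convexity, $\{\bar s_k\le K_1\theta\}$ lies in the dilation $E_k$ of $D_k$ by the factor $K_1/2$ about a zero of $\bar s_k$. In particular, $E_k$ contains the points indexed by $I_k(K_1)$.

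Suppose $w\in D'_j\cap D'_k$, and consider the affine function $A=\bar s_k-\bar s_j$. It satisfies $A(x_i)=s_k(i)-s_j(i)$. The function $A+2\theta$ is nonnegative on $D_j$ and at most $4\theta$ at $w$, so it is at most $8\theta$ at the centroid. A nonnegative affine function on a convex body is at most $d+1$ times its value at the centroid. Hence $A+2\theta\le K_1\theta$ on $D_j$, which gives the first inclusion in (10).

Symmetrically, $|A|\le K_1\theta$ on $D_k$, and therefore $|A|\le(K_1+K_1^2)\theta$ on $E_k$. This gives the second inclusion. Consequently, distinct centers have disjoint sets $D'_k\subseteq\Omega$. Since $\operatorname{vol}E_k=K_1^d\operatorname{vol}D'_k$, the claim follows.

*Conclusion.* Start with one block at level $\rho^kLt\ge\max s_j(i)$, where $k=O(\sqrt{\log n})$, and refine $k$ times. Each stage has at most $n$ blocks, and their hulls have total volume at most $K_1^{dk}=n^{o(1)}$. Scatteredness gives $\sum|I|\le\kappa n^{1+o(1)}$. Finally, split the stage at level $Lt$ into $t$-flat blocks. This multiplies the size by $O(L^d)$. ∎

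We now prove Theorem 1.

*Proof.* Lemma 7 covers (ii). Let $h$ be the largest power of two not exceeding $n^{-1/d}$. Lemma 6 covers the $C^2$ costs in (i).

For $\|x-y\|^p$, use single entries for the $O(\kappa^2n)$ pairs whose dyadic cubes of side $h$ touch or coincide. Every other pair lies in a unique product $Q\times Q'$ of dyadic cubes, of a common side $l\ge h$, that do not touch although their parents do. There are $O(l^{-d})$ such products for each $l$, and $O(1)$ shapes up to translation and scaling. On each shape the cost is analytic, with mixed Hessian

$$-p\|z\|^{p-2}\big(\mathrm{Id}+(p-2)zz^\top/\|z\|^2\big),\qquad z=x-y.$$

This is invertible for $p\ne1$. Apply Lemma 6 to each rescaled product, with $h/l$ in place of $h$. Summing over the $O(\log n)$ scales proves the theorem under (i).

Under (iii), use the same products, rescaled to unit cubes. For $d=1$ they are $0$-flat, so let $d\ge2$. The cubes are separated by an axis-orthogonal slab of width one. Let $\Pi,\Pi'$ be the hyperplanes that trisect it. All segments from $Q$ to $Q'$ cross them in bounded regions.

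To dyadic cells $Z\subset\Pi$ and $Z'\subset\Pi'$ of side $r$ in these regions, associate the points of $Q$ and $Q'$ that lie on a line meeting both cells. These blocks are nested, and each pair belongs to the blocks of the cells crossed by its segment. The points of a block lie within $O(r)$ of one line. If that line has unit direction $e$, then $\|x-y\|=e^\top(y-x)+O(r^2)$ on the block. So the block is $O(r^2)$-flat, and by scatteredness it has $O(\kappa(1+nl^dr^{d-1}))$ points.

Prune as in Lemma 6. Two kept blocks with the same cell $Z$ contain pairs $(x,y)$ and $(x',y')$ with slack $O(Lr^2)$. Both segments cross $\Pi$ within $O(r)$ of the center $z$ of $Z$, so a detour through $z$ lengthens each by $O(r^2)$. As $\Delta\le O(Lr^2)$,

$$\big(\|x-z\|+\|z-y'\|-\|x-y'\|\big)+\big(\|x'-z\|+\|z-y\|-\|x'-y\|\big)=O(Lr^2).$$

Both brackets are nonnegative. By the law of cosines, the first is at least a constant times the squared angle between $z-x$ and $y'-z$. The two directions thus differ by $O(\sqrt L\,r)$, and each $Z$ occurs with $O(L^d)$ cells $Z'$.

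Each level therefore keeps $O(L^dr^{1-d})$ blocks. Stop when they are $t$-flat. If $r^{d-1}\le(h/l)^d$ happens first, the blocks have $O(\kappa)$ points, and we split them into single entries. Each product costs $O(\kappa^2L^d(l/h)^d\log n)$, and we sum as before. ∎

### A.2 Proof of Theorem 2

We need three further lemmas.

**Lemma 8.** *For the covers constructed under (i) or (ii) with $t=\varepsilon$, the numbers $m_i^B,\bar m_j^B$ can be computed in time $(|I|+|J|)\log^{O(1)}n$ per block.*

*Proof.* Single entries are trivial. In any other block,

$$e^{-S_{ij}/\varepsilon}=\alpha_i\beta_jk_{ij},\qquad k_{ij}=e^{-\Delta(i,i_0;j,j_0)/\varepsilon}\in[e^{-1},e],\tag{11}$$

with explicit $\alpha_i,\beta_j>0$. For each $j$, the entry $k_{ij}$ is the value, at a point depending only on $i$, of a function on a fixed cube. This function is holomorphic and $O(1)$ on a fixed complex neighborhood of the cube. Under (i), this follows from analyticity and (7) after rescaling the cube of side $r$, since $Kr^2\le\varepsilon$ in the units of Lemma 6. Under (ii), it follows from (9), since $|\zeta_k(j)|\le\varepsilon$.

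Tensor Chebyshev interpolation of such functions converges geometrically (see Trefethen, 2017). Degree $O(\log n)$ gives an explicit approximation of $(k_{ij})$ with rank $O(\log^dn)$ and entrywise relative error $\gamma/7$. Compute its weighted row and column sums, and multiply them by $1+\gamma/3$. ∎

**Lemma 9.** *Let $P$ be a probability matrix with marginals $P_1,P_2$, such that $P\ge\alpha P_1\otimes P_2$ for some $0<\alpha<1$. For positive functions $X$ of the row and $Y$ of the column,*

$$\mathbb E_P[XY]\ge(\mathbb EX^\alpha)^{1/\alpha}(\mathbb EY^\alpha)^{1/\alpha}.$$

*Proof.* Normalize $\mathbb EY=1$, and write $P=\alpha P_1\otimes P_2+(1-\alpha)P'$. Then $P'$ has the same marginals. Put $W=\alpha+(1-\alpha)Y$ and $r=\alpha/(1-\alpha)$. The reverse Hölder inequality gives

$$\mathbb E_P[XY]=\mathbb E_{P'}[XW]\ge(\mathbb EX^\alpha)^{1/\alpha}(\mathbb EW^{-r})^{-1/r}.$$

As a function of $Y$, the expression $(1-\alpha)W^{-r}+Y^\alpha$ has second derivative $\alpha(1-\alpha)(W^{-r-2}-Y^{\alpha-2})$. This is nonpositive because $W\ge Y^{1-\alpha}$. Jensen's inequality, followed by the tangent bound at one, gives

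$$\mathbb EW^{-r}\le1+\frac{1-\mathbb EY^\alpha}{1-\alpha}\le(\mathbb EY^\alpha)^{-1/(1-\alpha)}.$$

Substitution completes the proof. ∎

**Lemma 10.** *Let $n\le m\le n^{O(1)}$ and $W\le n^{O(1)}$. Consider minimizing a sum $\Phi$ of convex $W$-Lipschitz functions of differences $z_k-z_l$, each evaluable in constant time. The constraints are $z_0=0$, $\|z\|_\infty\le W$, and inequalities $z_k-z_l\le\beta_{kl}$, with $W,\beta_{kl}\in\gamma\mathbb Z$. Suppose the problem is feasible and has at most $m$ variables, terms and constraints. Then a feasible $\gamma$-minimizer can be found in time $m^{1+o(1)}$.*

*Proof.* Work on the lattice of spacing $\gamma/\lceil4mW\rceil$. Rounding all coordinates down to it preserves the constraints and changes $\Phi$ by at most $\gamma/4$. Rescale the lattice to $\mathbb Z$, and let $z^*$ be a best integer point.

Given an integer point $z$, replace each term $\psi$, with current argument $s$, by its piecewise-linear interpolant $\bar\psi$ at $s,s\pm1,s\pm2,s\pm4,\ldots$. Only $O(\log n)$ nodes are needed, and $\bar\psi\ge\psi$ is convex. For an integer $e\ne0$, some node lies between $s+e/2$ and $s+e$. Comparing chords gives

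$$\bar\psi(s+e/2)\le\tfrac12\psi(s)+\tfrac12\psi(s+e).$$

If $z$ is feasible, testing $(z+z^*)/2$ shows that minimizing the interpolated objective at least halves $\Phi(z)-\Phi(z^*)$.

Round all slopes down to multiples of a sufficiently small $n^{-O(1)}$. This preserves convexity and adds at most $\gamma/8$ to the new gap. The objective is now a linear function plus nonnegative multiples of terms $\max(0,z_k-z_l-\beta)$, with integer $\beta$. This problem is the linear programming dual of a minimum-cost flow problem:

- Each term is an arc with cost $\beta$ and capacity equal to its coefficient.
- Each constraint is an uncapacitated arc.
- The linear part gives the demands.

There are $O(m\log n)$ arcs, with polynomially bounded integer data after scaling.

Shortest-path distances in the residual graph of an optimal flow give an integer minimizer. They can be found by one more minimum-cost flow, sending one unit from an added source to every vertex and following the arcs that carry flow. Starting from $z=0$, the first phase gives a feasible point, and $O(\log n)$ further phases suffice. ∎

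Finally, we prove Theorem 2.

*Proof.* **Parameters.** There is a minimizer $(f^*,g^*)$ of $F$ with entries at most $U=n^{O(1)}$ in absolute value, and with $S^*\ge-O(\varepsilon\log n)$. To see this for $\lambda=\infty$, use the optimality equations

$$f_i^*=\varepsilon\log a_i-\varepsilon\log\sum_je^{(g_j^*-C_{ij})/\varepsilon}$$

and their column analogues. For $\varepsilon=0$, they read $f_i^*=\min_j(C_{ij}-g_j^*)$. They bound the oscillation of $f^*$, and then both vectors once one coordinate of $f^*$ is set to zero. The slack bound follows from $T^*_{ij}\le a_i$.

For $\lambda<\infty$, every exponential term is $n^{O(1)}$ on the set $\{F\le F(0,0)\}$. This bounds $f$, $g$ and $S$ from below, and hence $f$ and $g$ from above.

Write $F^*=\min F$. Choose $N=O(\log n)$ with $(5/6)^N(F(0,0)-F^*)\le\delta/4$. Suppose the potentials are bounded by $U+N+1$, and $F$ or $G$ is at most $F(0,0)+2$. Then the exponential terms of that function sum to at most $n^{c}$, because its other terms are polynomially bounded. Here and below, $c$ denotes a constant independent of $\gamma$.

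For $\varepsilon>0$, choose $\tau=O(\varepsilon\log n)$ so that

$$S^*+\tau\ge0,\qquad(1+\varepsilon)n^2e^{-\tau/\varepsilon}\le\gamma.$$

We show inductively that round $k$ starts with $R\ge0$, potentials bounded by $U+k$, and $F\le F(0,0)+1$. The bound on the potentials is enforced by the algorithm once $4\gamma\le1$.

**Every feasible step is safe.** Given $(i,j)$, take the smallest level $t$ with $R_{ij}\le4t$. Then $t\le\max(\gamma,R_{ij}/2)$, and the pair lies in a block of that level. By (3) and (4),

$$u_i+v_j\le(R_{ij}+2t)/4+2\gamma\le R_{ij}/2+3\gamma.$$

So the updated potentials $(f',g')$ satisfy $R'\ge R/2\ge0$.

If $\varepsilon>0$, a pair outside $\mathcal B$ has $R_{ij}>4\tau$, and thus $S'_{ij}\ge\tau$. All such pairs contribute at most $\gamma$ to $F(f',g')$. On each block of $\mathcal B$, the Cauchy–Schwarz inequality bounds the true contribution by the corresponding term of (5). The shift by $3\gamma$ lowers the kernel terms. It raises the marginal terms by at most $\gamma n^c$, provided $G(u,v)\le F(0,0)+2$. Under that proviso,

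$$F(f',g')\le G(u,v)+\gamma n^c.\tag{12}$$

**A good step exists.** Take $u=(f^*-f)/6$ and $v=(g^*-g)/6$. Then

$$u_i+v_j=(R_{ij}-S^*_{ij}-\tau)/6\le R_{ij}/4.$$

By (3), each $z_B$ can be chosen to satisfy (4). The box constraints hold by convexity.

For $\varepsilon>0$, let $T=e^{-S/\varepsilon}$. Let $M$ and $M^*$ be the masses of $T$ and $T^*$ on a block of $\mathcal B$. Flatness gives $T_{ij'}T_{i'j}\le eT_{ij}T_{i'j'}$. Summing over $i',j'$ shows that $P=T/M$ satisfies the hypothesis of Lemma 9 with $\alpha=1/3$.

Apply that lemma to $X_i=e^{6u_i/\varepsilon}$ and $Y_j=e^{6v_j/\varepsilon}$, for which $\mathbb E_P[XY]=M^*/M$. With exact row and column sums, the product of square roots in (5) equals

$$M\big(\mathbb EX^{1/3}\,\mathbb EY^{1/3}\big)^{1/2}\le M(M^*/M)^{1/6}\le\tfrac56M+\tfrac16M^*.$$

The blocks are disjoint and $\varphi$ is convex. Allowing for the factor $1+\gamma$, we obtain for every $\varepsilon\ge0$

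$$\min G\le\tfrac56F(f,g)+\tfrac16F^*+\gamma n^c.\tag{13}$$

For small enough $\gamma=n^{-O(1)}$, the computed step therefore meets the proviso of (12). Combining (12) and (13),

$$F(f',g')-F^*\le\tfrac56\big(F(f,g)-F^*\big)+\gamma n^c.$$

Choose $\gamma$ with $6\gamma n^c\le\delta/4$. This closes the induction and gives a final gap of at most $\delta/2$.

**Running time.** Each round uses $O(\log n)$ covers with $L=O(\log n)$. By Theorem 1 and Lemma 8, its subproblem is built in time $\kappa^2n^{1+o(1)}$. Rewrite it using (6), with variables $u_i,-v_j,z_B,w_B$. Suitable $z_B$ and the optimal $w_B$ are polynomially bounded, so we may restrict them to a polynomial box.

Continue each exponential term along its tangent beyond a sufficiently large polynomial value. The modified objective has Lipschitz terms and is nowhere larger than the original. The two agree at every feasible point where the modified value is at most $F(0,0)+2$. By (13), a $\gamma$-minimizer of the modified problem is thus a $\gamma$-minimizer of the original. Lemma 10 finds one in time $\kappa^2n^{1+o(1)}$.

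There are $O(\log n)$ rounds. The final value of $F$ is computed directly if $\varepsilon=0$, and to within $\delta/2$ by one more cover and Lemma 8 otherwise. ∎

### A.3 Proof of Theorem 3

*Proof.* (a) The gap $F(f,g)-F^*$ is the sum of the Bregman divergences of the terms of (2), taken at the minimizer. The kernel terms contribute $\varepsilon\mathrm{KL}(T^*\|T)$, and the others are nonnegative. Apply Theorem 2 with accuracy $\delta\min(1,\varepsilon)$, increasing $q$ as needed.

The entries outside a final cover $\mathcal B$ have total mass at most $\gamma\le\delta$. Within the cover, use prefix sums to propose a block and a pair with probability proportional to $\alpha_i\beta_j$ in (11). Accept with probability $k_{ij}/e\ge e^{-2}$.

(b) Compute feasible potentials with gap at most $\delta/2$. This gap equals $\langle S,T^*\rangle$. Take the covers of Section 3.2, and create uncapacitated arcs $i\to B\to j$ with costs $\sigma_i$ and $\sigma'_j$, rounded up to multiples of $\gamma$. By (3), every route from $i$ to $j$ costs at least $S_{ij}$, and some route costs at most $2S_{ij}+4\gamma$.

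Compute a minimum-cost flow with supplies $a$ and demands $b$, in multiples of $1/D$. Pairing inflow with outflow greedily at each $B$ gives a feasible plan $T$ in time linear in the size of the network. It satisfies

$$\langle C,T\rangle-V=\langle S,T\rangle-\langle S,T^*\rangle\le\langle S,T^*\rangle+4\gamma\|a\|_1\le\delta$$

for small enough $\gamma$. If the costs are multiples of $1/D$, then $\langle C,T\rangle$ and $V$ are multiples of $D^{-2}$. Taking $\delta<D^{-2}$ forces equality. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 4.* The points are almost surely in general position. If a convex set $E$ contains more than $d$ of them, choose a simplex $\Sigma$ of maximum volume with vertices among those points. All the points in $E$ then have barycentric coordinates in $[-1,1]$. So they lie in a set $\Sigma^*$, determined by the vertices, of volume at most $2^dd!\operatorname{vol}\Sigma\le2^dd!\operatorname{vol}E$.

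Condition on any fixed $d+1$ vertices. By the Chernoff bound, $\Sigma^*$ contains more than $6n\phi\operatorname{vol}\Sigma^*+(d+2)\log_2n$ other points with probability at most $n^{-d-2}$. A union bound proves the first claim.

For the second, condition on all points but $x_i$. The best matching that sends $i$ to $j$ costs $\|x_i-y_j\|^2+w_j$, where $w_j$ does not depend on $x_i$. Two of these values are within $\delta$ only if $x_i$ lies in a slab of width at most $\delta n^q$. Hence, except with probability $O(\phi\delta n^{q+3})$, only one matching is $\delta$-optimal. Apply Theorem 3(b) with unit masses and a sufficiently small $\delta=n^{-O(1)}$. ∎

*Proof of Corollary 5.* Choose $s_0\in(\eta,\pi\eta)$ with

$$\ell(s_0)>2\ell(\eta)+2\lambda\log(2/\omega).$$

Let $\tilde\ell$ equal $\ell$ on $[0,s_0]$ and its quadratic Taylor polynomial at $s_0$ thereafter. Since $\ell''$ is positive and increasing, $\tilde\ell\le\ell$. The cost $\tilde c=\tilde\ell(\|x-y\|)$ is $C^2$ with negative definite mixed Hessian, so it satisfies (i).

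Optimal potentials for $\tilde c$ satisfy $F(f^*,g^*)\le F(0,0)=0$, which implies $\sum_jb_je^{-g_j^*/\lambda}\le2$. Each $x_i$ therefore has some $y_j$ within distance $\eta$ with $e^{-g_j^*/\lambda}\le2/\omega$. Dual feasibility gives $f_i^*\le\ell(\eta)+\lambda\log(2/\omega)$, and the same bound holds for $g^*$.

By complementary slackness, an optimal plan for $\tilde c$ moves no mass as far as $s_0$. It has the same cost under $c\ge\tilde c$, so the two optimal values agree. Apply Theorem 2 with the square of the desired accuracy. ∎
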